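\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\nulls}{\mathcal H^0}
\newcommand{\fdp}{\mathrm{FDP}}
\newcommand{\fdr}{\mathrm{FDR}}
\newcommand{\est}{\widehat{\mathrm{FDP}}}
\newcommand{\bbh}{\mathrm{Batch}_{\mathrm{BH}}}
\newcommand{\bbe}{\mathrm{Batch}_{\mathrm{BH}}^{\eta}}
\newcommand{\One}[1]{\mathbf 1\{#1\}}

\title{Online Batch FDR Control without Monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $\bbh$ procedures of Zrnic, Jiang, Ramdas and Jordan apply the Benjamini--Hochberg (BH) method to a stream of batches. They control the false discovery rate (FDR) when the $p$-values are independent and the rule for choosing levels is monotone. We show that monotone rules cannot reuse the error budget that a batch leaves unspent, and that the default rule, which does reuse it, can exceed the nominal level $\alpha$. We then remove the monotonicity assumption in two ways. First, for every $\bbh$ procedure, the expected largest excess of the false discovery proportion over $\alpha$, from the $r$-th discovery on, is $O((\alpha^2\log r/r)^{1/3})$. The FDR exceeds $\alpha$ by at most this amount if the rule is monotone only until its $r$-th discovery. The rate is sharp, logarithm included, and $r\to\infty$ recovers the original theorem. Second, a new exponential inequality for BH yields a modified estimate that guarantees $\fdr\le\alpha$ at all stopping times, with no monotonicity and with only conditional independence.
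\end{abstract}

\section{Introduction}

Suppose that hypotheses reach an analyst in batches, and that each batch must be decided before the next is seen. The Benjamini--Hochberg (BH) method \cite{BH} controls the false discovery rate (FDR) within a batch, but using it repeatedly at a fixed level does not control the FDR of the pooled discoveries. Zrnic, Jiang, Ramdas and Jordan \cite{ZJRJ} addressed this with $\bbh$, which chooses the level of each batch so that an estimate of the pooled false discovery proportion (FDP) stays below $\alpha$. Their main theorem gives $\fdr\le\alpha$ at fixed times under two assumptions. The null $p$-values must be independent, and the procedure must be \emph{monotone}: lowering a $p$-value never reduces the number of later discoveries.

Monotonicity is a serious restriction. The appeal of the $\bbh$ estimate is that it charges a batch roughly in proportion to its number of discoveries, rather than its size. We show that no monotone rule benefits from this discount. The default algorithm of \cite{ZJRJ} does use the discount, and its authors support it by simulation. We show that it can fail to control the FDR, even with independent uniform nulls.

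This paper proves guarantees that do not need monotonicity. For the original estimate, we determine the worst-case excess error after $r$ discoveries up to a universal constant. This covers the default algorithm and contains the theorem of \cite{ZJRJ} as a limiting case. We then modify the estimate so that it gives FDR control at the nominal level for arbitrary rules and at arbitrary stopping times. Each batch is still tested by ordinary BH.

The closest earlier work concerns batches of size one. There, Katsevich and Ramdas \cite{KR} and Meah, Blanchard and Roquain \cite{MBR} bound the FDP uniformly in time, and Xu and Ramdas \cite{XR} use such bounds to dispense with monotonicity. We borrow their use of exponential supermartingales, and from \cite{XR} the idea of a guarantee that starts after a given number of discoveries. Their online arguments need each rejection threshold to be fixed before the $p$-value is seen. The BH threshold depends on the whole current batch. Handling this dependence is our main technical task, and it changes the answer: the usual square-root rate becomes a cube root.

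\subsection{Outline}

Section~\ref{sec:prelim} fixes notation and explains the idea of the proofs. Section~\ref{sec:bh} gives sharp guarantees for $\bbh$. Section~\ref{sec:eta} defines the $\bbe$ procedures and states their FDR guarantee. Section~\ref{sec:cost} shows what monotonicity costs and why it cannot simply be ignored. The Appendix reviews related work and contains the proofs.

\section{Preliminaries}\label{sec:prelim}

Batch $t$ consists of $p$-values $\mathbf P_t=(P_{t,1},\dots,P_{t,n_t})$, with null indices $\nulls_t$. It is tested by BH at a level $\alpha_t\ge0$. Put $N_t(k)=\#\{i:P_{t,i}\le\alpha_tk/n_t\}$ and
\[
R_t=\max\{0\le k\le n_t:N_t(k)\ge k\},\qquad
R_t^+=\max\{1\le k\le n_t:N_t(k)\ge k-1\}.
\]
BH rejects the $R_t$ hypotheses with $P_{t,i}\le\alpha_tR_t/n_t$. Let $V_t$ be the number of nulls among them. The count $R_t^+$, introduced in \cite{ZJRJ}, is the largest number of rejections obtainable by setting one $p$-value to zero. We write
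\[
R(t)=\sum_{s\le t}R_s,\quad V(t)=\sum_{s\le t}V_s,\quad
\fdp(t)=\frac{V(t)}{R(t)\vee1},\quad \fdr(t)=\E[\fdp(t)].
\]

\begin{definition}[\cite{ZJRJ}]
A $\bbh$ procedure at level $\alpha\in(0,1)$ is a rule for choosing the levels which ensures, for all $t$,
\[
\est(t):=\sum_{s\le t}\alpha_s\frac{R_s^+}{R_s^++R(t)-R_s}\le\alpha.
\]
\end{definition}

We denote the charge for batch $s$ at the time it is tested by
\[
b_s=\alpha_s\frac{R_s^+}{R_s^++R(s-1)}.
\]
The default rule \cite[Algorithm 2]{ZJRJ} takes weights $\gamma_s\ge0$ summing to one and sets
\begin{equation}\label{eq:default}
\alpha_t=\Big(\alpha\sum_{s\le t}\gamma_s-\est(t-1)\Big)\frac{n_t+R(t-1)}{n_t}.
\end{equation}

A $p$-value $P$ is super-uniform if $\PP(P\le u)\le u$ for all $u\ge0$. We use two models.
\begin{itemize}
\item[(I)] \emph{Independence.} Batch sizes and null sets are fixed, and $\alpha_t$ is a function of the earlier batches. The null $p$-values are super-uniform, and are independent of one another and of all non-null $p$-values.
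\item[(C)] \emph{Conditional independence.} The batches are adapted to a filtration $(\F^t)$, and $n_t,\nulls_t,\alpha_t$ are $\F^{t-1}$-measurable. Given $\F^{t-1}$, the null $p$-values of batch $t$ are super-uniform, and are independent of one another and of the non-null $p$-values of that batch.
\end{itemize}
Model (I) is that of \cite[Theorem 1]{ZJRJ}, and it implies (C). Under (C), later hypotheses and their effect sizes may depend on earlier data in any way.

\begin{definition}
Lower one $p$-value in some batch $s$, rerun the procedure, and mark the new counts with a tilde. The procedure is \emph{monotone below $r$} if, for every such change and every $t\ge s$,
\[
\sum_{u=s+1}^t\tilde R_u\ge\sum_{u=s+1}^tR_u\qquad\text{or}\qquad\tilde R(t)\ge r.
\]
It is \emph{monotone} if this holds with $r=\infty$.
\end{definition}

Theorem 1 of \cite{ZJRJ} states that under (I), monotone $\bbh$ procedures satisfy $\fdr(t)\le\alpha$ for all $t$.

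A procedure that follows a monotone rule until it has $r$ discoveries, and acts arbitrarily afterwards, is monotone below $r$. Indeed, if $\tilde R(t)<r$, the monotone rule makes fewer than $r$ discoveries by time $t$ on the lowered input, hence also on the original input. Both runs therefore follow it through time $t$.

\subsection{Supermartingales via Augmented Rejection Counts}

Consider one batch at level $q$. The estimate of \cite{ZJRJ} rests on the fact that $qR^+$ has at least the mean of $V$. Monotonicity is what allows this comparison to survive division by the future total $R(t)$. Without it, we need to know that $V(t)$ is close to its estimate at all times simultaneously. We use two inequalities, valid for all $\kappa,\eta>0$:
\begin{equation}\label{eq:two}
\E\Big[e^{-\kappa qR^+}+\frac{V}{q(R\vee1)}\big(1-e^{-\kappa qR}\big)\Big]\le1,
\qquad
\E\big[(1+\eta)^Ve^{-\eta qR^\eta}\big]\le1.
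\end{equation}
The count $R^+$ measures the response of BH to one additional small $p$-value. The new count $R^\eta$, defined in Section~\ref{sec:eta}, measures its response to a sparse Poisson process of them. Multiplying either integrand over batches gives a nonnegative supermartingale, however the levels are chosen from the past. A truncated form of the first is used in Section~\ref{sec:bh}, and the second in Section~\ref{sec:eta}.

\section{Sharp Guarantees for $\bbh$}\label{sec:bh}

In this section the estimate of \cite{ZJRJ} is left unchanged. Define
\[
\Delta(r)=\Big(\frac{\alpha^2\log r}{r}\Big)^{1/3}.
\]
A supremum over the empty set is zero.

\begin{theorem}\label{thm:upper}
There is a universal constant $C$ such that the following hold for every $\bbh$ procedure and every integer $r\ge2$ with $\alpha r\ge\log r$.
\begin{itemize}
\item[(a)] Under \textup{(C)},
\[
\E\Big[\sup_{t:\,R(t)\ge r}\big(\fdp(t)-\alpha\big)_+\Big]\le C\Delta(r).
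\]
\item[(b)] Under \textup{(I)}, if the procedure is monotone below $r$, then $\fdr(t)\le\alpha+C\Delta(r)$ for every $t$.
\item[(c)] Under \textup{(C)}, $\E[\sup_t\fdp(t)]\le\alpha\{\log(1/\alpha)+\log\log(3/\alpha)+C\}$.
\end{itemize}
\end{theorem}

The bounds depend neither on the number of batches nor on their sizes. A monotone procedure is monotone below every $r$, so letting $r\to\infty$ in (b) gives the theorem of \cite{ZJRJ}. Parts (a) and (c) assume no monotonicity and apply to the default rule \eqref{eq:default}. In particular, (a) shows that every $\bbh$ procedure has $\limsup_t\fdp(t)\le\alpha$ almost surely on the event $R(t)\to\infty$.

The rate in (a) and (b) cannot be improved.

\begin{theorem}\label{thm:lower}
There are universal constants $c,C_0>0$ with the following property. Let $\alpha\le1/2$, and let $r\ge2$ be an integer with $\alpha r\ge C_0\log r$. Then there are a $\bbh$ procedure that is monotone below $r$, a distribution satisfying \textup{(I)}, and a fixed time $t$ such that $R(t)\ge r$ almost surely and
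\[
\fdr(t)\ge\alpha+c\Delta(r).
\]
\end{theorem}

The construction uses batches in which $R^+$ usually undercounts the false discoveries. It is right on average only because of rare near misses, in which one more small $p$-value would have caused many rejections. The proofs are in Appendices~\ref{app:upper} and~\ref{app:lower}.

\section{Online Batch FDR Control via $\bbe$}\label{sec:eta}

We now modify the estimate so that no excess remains. Fix $\eta>0$ and let $\theta=\log(1+\eta)$. Let $\Pi$ be a Poisson process of rate $\eta\alpha_t$. Holding the observed batch fixed, define
\begin{equation}\label{eq:K}
K_t=\PP_\Pi\big\{\Pi(R_t)=0,\ \ N_t(k)+\Pi(k)<k\text{ for all }R_t<k\le n_t\big\},
\qquad R_t^\eta=\frac{-\log K_t}{\eta\alpha_t}.
\end{equation}
If $\alpha_t=0$, put $R_t^\eta=R_t^+$. Thus $K_t$ is the probability that artificial $p$-values added to the counts would leave the outcome of BH unchanged. It is a deterministic function of the batch and its level. It can be computed by propagating the law of $\Pi(k)$ through $k=1,\dots,n_t$ and deleting forbidden states.

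\begin{fact}\label{fact:soft}
We have $R_t^+\le R_t^\eta\le\min\{n_t,\ R_t^++\eta\alpha_tn_t^2/2\}$. Moreover, let
\[
B_t=\max_{R_t<k\le n_t}\frac{k-R_t}{k-N_t(k)},
\]
with $B_t=0$ if $R_t=n_t$. If $\eta\alpha_tB_t<1$, then $R_t^\eta\le R_t+B_t/(1-\eta\alpha_tB_t)$.
\end{fact}

\begin{definition}
Fix $r\in\{1,2,\dots,\infty\}$ and put $w_r(x)=(1-x/r)_+$. A $\bbe$ procedure is a rule for choosing the levels which ensures, for all $t$,
\begin{equation}\label{eq:new}
\est_\eta(t):=\frac\eta\theta\cdot\frac{\sum_{s\le t}\alpha_sR_s^\eta}{R(t)\vee r}
+\frac1{e\theta r}+\sum_{s\le t}b_s\,w_r(R(s))\le\alpha.
\end{equation}
\end{definition}

\begin{theorem}\label{thm:exact}
Assume \textup{(C)}.
\begin{itemize}
\item[(a)] For any levels and any finite stopping time $\tau$, $\fdr(\tau)\le\E[\est_\eta(\tau)]$. In particular, every $\bbe$ procedure, monotone or not, satisfies $\fdr(\tau)\le\alpha$.
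\item[(b)] For any levels and any $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\theta V(t)\le\eta\sum_{s\le t}\alpha_sR_s^\eta+\log(1/\delta)\qquad\text{for all }t.
\]
\item[(c)] If \textup{(I)} holds and the procedure is monotone below $r$, then at fixed times $t$, part \textup{(a)} also holds with the last sum in \eqref{eq:new} replaced by $w_r(R(t))\,\est(t)$.
\end{itemize}
\end{theorem}

To compare the two estimates, suppose that all batches have size at most $n$. By Fact~\ref{fact:soft}, the first term of \eqref{eq:new} is at most
\[
(\eta/\theta)(1+\eta n^2/2)(1+n/r)\,\est(t).
\]
For fixed $n$ and $\eta=r^{-1/2}$, the first two terms are therefore at most $(1+O(r^{-1/2}))\est(t)+O(r^{-1/2})$. The third term is a start-up charge, which stops growing at the $r$-th discovery. In the setting of (c) it vanishes at that point. With $r=\infty$, part (c) is again the theorem of \cite{ZJRJ}.

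The new count also avoids the lower bound of Theorem~\ref{thm:lower}. Take $\eta=(\alpha r)^{-1/2}\le1$, and suppose that $\sum_{s\le t}\alpha_sR_s^\eta\le\alpha R(t)$ whenever $R(t)\ge r$. Integrating (b) and using $\eta/\theta\le1+\eta/2$ bounds the expectation in Theorem~\ref{thm:upper}(a) by $2\sqrt{\alpha/r}$. For batches of size one $R^\eta=R^+=1$, so the cube root is an effect of batching.

Any heuristic for choosing levels can be made valid as follows.

\begin{algo}\label{alg}
Choose $\eta$ and $r$ with $e\theta r\alpha\ge1$. At time $t$, let $q_t\ge0$ be any level proposed on the basis of the past. Run BH on $\mathbf P_t$ at level
\[
\alpha_t=\min\Big\{q_t,\ \frac{\alpha-\est_\eta(t-1)}{c_t}\Big\},\qquad
c_t=\frac{\eta n_t}{\theta(R(t-1)\vee r)}+\frac{n_t\,w_r(R(t-1))}{n_t+R(t-1)}.
\]
\end{algo}

Since $R_t^+\le R_t^\eta\le n_t$, we have $\est_\eta(t)\le\est_\eta(t-1)+c_t\alpha_t\le\alpha$. Hence Algorithm~\ref{alg} is a $\bbe$ procedure. Fact~\ref{fact:soft} and Theorem~\ref{thm:exact} are proved in Appendix~\ref{app:exact}.

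\section{The Cost of Monotonicity}\label{sec:cost}

To use the theorem of \cite{ZJRJ} without knowing the distribution, one needs a rule that is monotone, and keeps $\est\le\alpha$, on all inputs. Such a rule does no better than one that is charged for the full size of every batch.

\begin{proposition}\label{prop:cost}
Fix the batch sizes, and consider a $\bbh$ procedure that is monotone on all inputs.
\begin{itemize}
\item[(a)] There is a rule with levels $\alpha_s'$ and counts $R_s'$ such that, on every input and for all $t$,
\[
R'(t)\ge R(t)\qquad\text{and}\qquad
\sum_{s\le t}\alpha_s'\frac{n_s}{n_s+R'(t)-R_s'}\le\alpha.
\]
\item[(b)] Let $\alpha\le1/2$ and $1\le k<n$. Suppose that each batch has $k$ $p$-values equal to $qk/n$ and $n-k$ equal to one, where
\[
\frac{2\alpha k}{n}\le q\le\frac{\alpha-1/n}{9+2\log(n/k)}.
\]
Then the monotone procedure has $R(t)\le n$ for all $t$. Algorithm~\ref{alg} with $\eta=1$, $r=n$ and $q_t=q$ has $R(t)=kt$ for all $t$.
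\end{itemize}
\end{proposition}

For example, (b) applies with $\alpha=0.05$, $n=10^4$, $k=10$ and $q=0.002$. On the other hand, monotonicity cannot be dropped without some correction, even for the default rule.

\begin{proposition}\label{prop:fail}
Consider rule \eqref{eq:default} with the weights $\gamma_1=\gamma_2=1/2$ used in \cite{ZJRJ}. There are sequences of five batches satisfying \textup{(I)}, with uniform nulls, for which $\fdr(5)$ is arbitrarily close to
\[
\alpha\Big(\frac{37}{32}-\frac{93\alpha}{128}\Big).
\]
This exceeds $\alpha$ whenever $\alpha<20/93$. At $\alpha=0.05$ it is about $0.056$.
\end{proposition}

Both propositions are proved in Appendix~\ref{app:cost}.

\section{Discussion}

We have determined how much error $\bbh$ can incur when monotonicity is abandoned after $r$ discoveries, and given an estimate that needs no monotonicity. Several questions remain.

\paragraph{Constants.} Our proof gives $C<800$ in Theorem~\ref{thm:upper}(a,b). That theorem identifies the rate, but Theorem~\ref{thm:exact} is the one to use for numerical guarantees.

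\paragraph{Short streams.} The start-up charge in \eqref{eq:new} can be substantial when there are few discoveries. Algorithm~\ref{alg} is also conservative when $n_t$ is much larger than $R(t-1)\vee r$. We have not studied power empirically, and Proposition~\ref{prop:cost} compares only with monotone $\bbh$ rules on the same batches.

\paragraph{Other batch procedures.} We treat BH with conditionally independent nulls. We do not address the Storey-BH and positive-dependence variants of \cite{ZJRJ}.

\appendix

\section{Guarantees in Prior Work}

Monotonicity entered online FDR control through Javanmard and Montanari \cite{JM}. Fisher \cite{Fisher} weakens their independence assumption while keeping a monotonicity condition. The batch procedure of \cite{ZJRJ} for positive dependence was extended in \cite{TOAD}, and related procedures were developed and improved in \cite{FXR,XFR}. These allow more dependence than we do. They are built on a summable sequence of weights, and do not cover the $\bbh$ estimate, in which later discoveries reduce earlier charges.

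The papers \cite{KR,MBR} also bound the FDP of a single BH run. Adding such bounds over batches incurs a deviation term for every batch with a discovery. When batches yield few discoveries each, these terms dominate $\alpha R(t)$. The inequalities \eqref{eq:two} incur one deviation term for the whole stream. As $\kappa\to\infty$, the first reduces to the statement that $\fdp/q$ is an e-value, a viewpoint used in \cite{GHS}. We are not aware of earlier versions of \eqref{eq:two} for finite $\kappa$ and general batches.

\section{Two Leave-One-Out Lemmas}

The first lemma is the standard leave-one-out argument for BH; see \cite{BY,FZ}. Consider one batch of size $n$ at level $q$, whose nulls are super-uniform and independent of one another and of the non-nulls. Let $R^{(i)}$ be the number of rejections when $P_i$ is set to zero. Then $R\vee1\le R^{(i)}\le R^+$. Terms containing $V/R$ are zero when $R=0$.

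\begin{lemma}\label{lem:loo}
For every $g\ge0$, $\ \E[(V/R)g(R)]\le(q/n)\sum_{i\in\nulls}\E[g(R^{(i)})]$.
\end{lemma}

\begin{proof}
If $i$ is rejected, setting $P_i$ to zero does not change $N(k)$ for $k\ge R$. So $R^{(i)}=R$ and $P_i\le qR^{(i)}/n$. Hence
\[
\frac VRg(R)\le\sum_{i\in\nulls}\One{P_i\le qR^{(i)}/n}\frac{g(R^{(i)})}{R^{(i)}}.
\]
For a null $i$, $P_i$ is super-uniform and independent of $R^{(i)}$. Take expectations.
\end{proof}

Part (b) of the next lemma is a weighted version of the argument in \cite{ZJRJ}.

\begin{lemma}\label{lem:early}
Let $w:\{0,1,\dots\}\to[0,1]$ be non-increasing.
\begin{itemize}
\item[(a)] Under \textup{(C)}, for every stopping time $\tau\le\infty$,
\[
\E\Big[\sup_{t\le\tau}\fdp(t)w(R(t))\Big]\le\E\sum_{s\le\tau}b_sw(R(s)).
\]
\item[(b)] Under \textup{(I)}, if the procedure is monotone below $r$ and $w(x)=0$ for $x\ge r$, then
\[
\E[\fdp(t)w(R(t))]\le\E[\est(t)w(R(t))].
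\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) Since $w(x)/x$ is non-increasing, the supremum is at most $\sum_{s\le\tau}V_sw(R(s))/R(s)$. Apply Lemma~\ref{lem:loo} given $\F^{s-1}$, with
\[
g(k)=\frac{k}{k+R(s-1)}\,w(k+R(s-1)).
\]
Because $R_s\le R_s^{(i)}\le R_s^+$, we have $\alpha_sg(R_s^{(i)})\le b_sw(R(s))$. The event $\{s\le\tau\}$ is in $\F^{s-1}$, so summing over $s$ proves the claim.

(b) Fix $s\le t$ and $i\in\nulls_s$, and condition on all $p$-values except $P_{s,i}$. This fixes $\alpha_s$ and $R_s^{(i)}$. Put $D=R_s^{(i)}+R(t)-R_s$. Then $D\ge R(t)$, with equality if $P_{s,i}$ is rejected.

When $P_{s,i}$ is lowered, either $D$ does not decrease or its new value is at least $r$. Thus $w(D)/D$ is a non-decreasing function of $P_{s,i}$. By Chebyshev's association inequality and super-uniformity,
\[
\E\Big[\One{P_{s,i}\le\alpha_sR_s^{(i)}/n_s}\frac{w(D)}D\Big]
\le\E\Big[\frac{\alpha_sR_s^{(i)}}{n_s}\frac{w(D)}D\Big]
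\le\E\Big[\frac{\alpha_s}{n_s}\frac{R_s^+\,w(R(t))}{R_s^++R(t)-R_s}\Big].
\]
The left side bounds the contribution of $(s,i)$ to $\E[\fdp(t)w(R(t))]$. Sum over $s$ and $i$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We first treat the times with $m\le R(t)\le2m$, where $m\ge2$ is an integer with $\alpha m\ge\log m$. Set
\[
\varepsilon=\Big(\frac{\log m}{\alpha m}\Big)^{1/3}\le1,\qquad
\ell=4\log m,\qquad\beta=\frac{2\ell}\varepsilon,\qquad
\kappa=\frac\varepsilon{2\beta},\qquad H=\varepsilon m.
\]
Then $\alpha\varepsilon=\Delta(m)$ and $1/(\kappa m)=16\Delta(m)$. Almost surely $V_s=0$ whenever $\alpha_s=0$, and we use this without further comment.

\paragraph{Step 1: a supermartingale.}
Let $E_s=1$ if $\alpha_s=0$, and otherwise let
\[
E_s=e^{-\kappa\alpha_s(R_s^+\wedge H)}+\frac{V_s}{\alpha_sR_s}\big(1-e^{-\kappa\alpha_s(R_s\wedge H)}\big).
\]
Lemma~\ref{lem:loo}, with the non-decreasing function $g(k)=(1-e^{-\kappa\alpha_s(k\wedge H)})/\alpha_s$, gives $\E[E_s\mid\F^{s-1}]\le1$. Put $Z=\sup_{t\ge0}\sum_{s\le t}\log E_s\ge0$. Ville's inequality gives $\PP(Z>x)\le e^{-x}$, so $\E Z\le1$.

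\paragraph{Step 2: an exceptional event.}
Let $X_s(k)$ count the nulls of batch $s$ with $p$-value at most $\alpha_sk/n_s$. Given $\F^{s-1}$, it is a sum of independent Bernoulli variables with total mean at most $\mu=\alpha_sk$. So $(1+\varepsilon)^{X_s(k)}$ has conditional mean at most $e^{\varepsilon\mu}$. Apply Markov's inequality to $(1+\varepsilon)^{X_s(k)}-1$, using $\log(1+\varepsilon)\ge\varepsilon/(1+\varepsilon)\ge\varepsilon/2$:
\[
\PP\big(X_s(k)>(1+\varepsilon)\mu+\beta\mid\F^{s-1}\big)
\le\frac{e^{\varepsilon\mu}-1}{e^{\varepsilon\mu+\ell}-1}\le\frac{\alpha_sk}{m^4-1}.
\]
Let $\mathcal B$ be the event that this happens for some $1\le k\le2m$ and some $s$ with $\sum_{u\le s}\alpha_u\le3m$. The condition on $s$ is $\F^{s-1}$-measurable. A union bound therefore gives
\[
\PP(\mathcal B)\le\frac{12m^3}{m^4-1}\le\frac{13}m\le19\Delta(m),
\]
where the last step uses $1/m=\alpha\varepsilon^3/\log m$.

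\paragraph{Step 3: consequences of the constraint.}
Work outside $\mathcal B$, and fix $t$ with $m\le R(t)\le2m$. For $s\le t$ put
\[
\mu_s=\alpha_sR_s,\qquad\nu_s=\alpha_s\max\{R_s,R_s^+\wedge H\},\qquad d_s=V_s-\mu_s.
\]
The map $x\mapsto x/(x+R(t)-R_s)$ is non-decreasing on $x>0$. In $\est(t)\le\alpha$, replace $R_s^+$ first by $1$ and then by $\max\{R_s,R_s^+\wedge H\}$. This gives
\begin{equation}\label{eq:budget}
\sum_{s\le t}\alpha_s\le\alpha(1+R(t))\le3m,\qquad
\sum_{s\le t}\nu_s\le\alpha(R(t)+H)\le(1+\varepsilon)\alpha R(t).
\end{equation}
Since $\mathcal B$ does not occur, $d_s\le\varepsilon\mu_s+\beta$ for every $s\le t$.

\paragraph{Step 4: one batch.}
We claim that, for $s\le t$,
\begin{equation}\label{eq:one}
V_s-\nu_s-\kappa^{-1}\log E_s\le2\varepsilon\mu_s+\frac\varepsilon2V_s+\beta\One{R_s>H}.
\end{equation}
If $\mu_s=0$, the left side is zero. Otherwise drop the index $s$, and put $y=d/\mu\ge-1$ and $z=1-e^{-\kappa\alpha_s(R\wedge H)}$.

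If $R\le H$, then $z=1-e^{-\kappa\mu}$ and $E=e^{-\kappa\nu}+(1+y)z$. If $R>H$, then $\nu=\mu$ and $E=1+yz$. In both cases $E\ge e^{-\kappa(\nu-\mu)}(1+yz)$. So the left side of \eqref{eq:one} is at most
\[
D:=d-\kappa^{-1}\log(1+yz).
\]
There are three cases.
\begin{itemize}
\item If $y\le0$, convexity gives $1+yz\ge(1+y)+(-y)e^{-\kappa\mu}\ge e^{\kappa\mu y}$. Hence $D\le0$.
\item If $y>0$, and either $R>H$ or $\varepsilon\mu\ge\beta$, then $D\le d\le\varepsilon\mu+\beta$ suffices.
\item If $y>0$, $R\le H$ and $\varepsilon\mu<\beta$, then $d\le2\beta$ and $\kappa\mu-(\kappa\mu)^2/2\le z\le\kappa\mu$. Therefore
\[
\log(1+yz)\ge yz-\frac{(yz)^2}2\ge\kappa d-\frac{\kappa^2d(\mu+d)}2,
\]
and $D\le\kappa dV/2\le\kappa\beta V=\varepsilon V/2$.
\end{itemize}
This proves \eqref{eq:one}.

\paragraph{Step 5: part (a).}
At most $2/\varepsilon$ batches $s\le t$ have $R_s>H$, and $2\beta/\varepsilon=1/\kappa$. Summing \eqref{eq:one} and using \eqref{eq:budget} and $\mu_s\le\nu_s$, we get
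\[
(1-\varepsilon/2)V(t)\le(1+2\varepsilon)(1+\varepsilon)\alpha R(t)+(1+Z)/\kappa.
\]
Now $(1-\varepsilon/2)^{-1}\le1+\varepsilon$ and $(1+\varepsilon)^2(1+2\varepsilon)\le1+11\varepsilon$. So outside $\mathcal B$, simultaneously for all such $t$,
\[
\fdp(t)-\alpha\le\{11+32(1+Z)\}\Delta(m).
\]
On $\mathcal B$ we use $\fdp\le1$. Altogether,
\[
\E\Big[\sup_{t:\,m\le R(t)\le2m}(\fdp(t)-\alpha)_+\Big]\le94\Delta(m).
\]
Apply this with $m=2^jr$, $j\ge0$. Since $\log(2^jr)\le(j+1)\log r$, each such $m$ satisfies $\alpha m\ge\log m$, and $\Delta(2^jr)\le((j+1)2^{-j})^{1/3}\Delta(r)$. These factors sum to less than $8.3$, which proves (a).

\paragraph{Part (b).}
Lemma~\ref{lem:early}(b) with $w(x)=\One{x<r}$ gives $\E[\fdp(t)\One{R(t)<r}]\le\alpha\PP(R(t)<r)$. Part (a) gives $\E[\fdp(t)\One{R(t)\ge r}]\le\alpha\PP(R(t)\ge r)+C\Delta(r)$. Add the two bounds.

\paragraph{Part (c).}
Every denominator in $\est(s-1)$ is at least $R(s-1)$, and it grows by $R_s$ at time $s$. Hence
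\[
b_s\le\est(s)-\est(s-1)+\alpha\frac{R_s}{R(s)\vee1}.
\]
Since $R_s/(R(s)\vee1)\le\sum_{R(s-1)<j\le R(s)}1/j$, summing gives $\sum_sb_s\One{R(s)<r}\le\alpha(2+\log r)$. By Lemma~\ref{lem:early}(a) and part (a),
\[
\E\sup_t\fdp(t)\le\alpha(3+\log r)+C\Delta(r).
\]
Take $r=\lceil(2/\alpha)\log(3/\alpha)\rceil$. Then $\alpha r\ge\log r$ and $\Delta(r)\le\alpha$, so (c) follows after enlarging $C$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Asymptotic statements refer to $\alpha r/\log r\to\infty$, uniformly in $\alpha\le1/2$. Inequalities are asserted once this ratio exceeds a universal constant. Put
\[
q=\alpha/4,\quad\rho=\lceil r\Delta(r)/q\rceil,\quad\mu=q\rho,\quad
k=\big\lfloor\mu+\tfrac12\sqrt{\mu\log r}\big\rfloor,\quad d=k-\mu.
\]
Then $\mu\sim(\alpha r)^{2/3}(\log r)^{1/3}$, so $\log r=o(\mu)$ and $\mu=o(\alpha r)$. Also $d\sim\frac12\sqrt{\mu\log r}$, so $\sqrt\mu=o(d)$ and $d=o(\mu)$. In particular, $k\le2\mu<\rho$.

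\paragraph{Poisson estimates.}
Let $X$ be Poisson with mean $\mu$. Call $\{X\ge k\}$ a \emph{hit} and $\{X=k-1\}$ a \emph{near miss}, with probabilities $h$ and $p$. We have
\[
\frac hp=\sum_{j\ge1}\prod_{i=0}^{j-1}\frac\mu{k+i}.
\]
The $j$-th term is at most $(\mu/k)^j$. For $j\le\mu/d\le d$, it is at least $(1+2d/\mu)^{-\mu/d}\ge e^{-2}$. Therefore
\[
\frac\mu{8d}\le\frac hp\le\frac\mu d,
\]
and in particular $p\to0$. Using $j!\le e\sqrt j(j/e)^j$ and $j\log(j/\mu)-j+\mu\le(j-\mu)^2/\mu$ at $j=k-1$, we also get
\[
p\ge\frac{e^{-d^2/\mu}}{e\sqrt{2\mu}}\ge\frac{r^{-1/4}}{e\sqrt{2\mu}}.
\]
Let $T=\lfloor1/(4p)\rfloor$. Since $\sqrt\mu\ge(\alpha r)^{1/3}$, it follows that
\begin{equation}\label{eq:T}
qT=O(\mu r^{-1/12})=o(\mu),\qquad\frac\mu{40d}\le Th\le\frac\mu{4d}.
\end{equation}

Take $T$ independent copies of $X$. Let $G$ be the event that
\begin{itemize}
\item there is no near miss;
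\item there are at least $\mu/(80d)$ hits; and
\item the sum of $\rho-k+X$ over the hits is at most $20r$.
\end{itemize}
The first condition fails with probability at most $1/4$. The second fails with probability $o(1)$, by \eqref{eq:T} and Chebyshev's inequality. The sum in the third has mean at most
\[
T\{\rho h+\mu(h+p)\}\le2\rho Th\le\frac{2\mu^2}{\alpha d}\sim4r,
\]
so the third fails with probability at most $1/4$. Thus $\PP(G)\ge1/2-o(1)$. With $\alpha$ and $r$ now fixed, choose $n>\rho$ so large that $\PP(G)\ge1/3$ when the copies are instead $\mathrm{Binomial}(n-\rho+k,\mu/n)$.

\paragraph{A test batch.}
A test batch has size $n$. It contains $\rho-k$ non-nulls equal to $\mu/n$. Its other $p$-values are independent nulls, equal to $\mu/n$ with probability $\mu/n$ and to one otherwise. Let $X$ count the nulls equal to $\mu/n$. At level $q$, we have $N(j)=0$ for $j<\rho$ and $N(j)=\rho-k+X$ for $\rho\le j\le n$. Hence:
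\begin{itemize}
\item On a hit, $R=\rho-k+X$, $V=X$ and $R^+\le R+1$. So $V-qR^+\ge d-1$.
\item On a near miss, $R=0$ and $qR^+=\mu$.
\item Otherwise, $R=0$ and $qR^+=q$.
\end{itemize}

\paragraph{The procedure.}
Write $A(t)=\sum_{s\le t}\alpha_sR_s^+$, so that $\est(t)\le A(t)/R(t)$. The batches are independent and come in four stages.
\begin{enumerate}
\item One batch of $r$ non-nulls equal to $1/r$ is tested at level $1/r$. All are rejected, and $A=1$.
\item Next come $T$ test batches. They are tested at level $q$ up to and including the first near miss, and at level zero afterwards.
\item One batch of $M\ge4/\alpha$ non-nulls equal to $1/M$ is tested at level zero on $G$, and at level $1/M$ otherwise.
\item Finally come uniform nulls in batches of size one. Each is tested at level one, and so rejected, as long as the current totals satisfy $A+1\le\alpha(R+1)$. Afterwards the level is zero.
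\end{enumerate}
Each rejection in stage 4 lowers $\alpha R-A$ by at least $1/2$. So there is a deterministic time $t$ by which the condition in stage 4 has failed. If a batch in stages 1--3 falls outside the support just described, all later levels are set to zero.

Throughout stage 2, $A\le1+qR+qT+\mu\le\alpha R/2$, because $R\ge r$ and $\mu=o(\alpha r)$. Every batch of positive level in stages 1--3 therefore starts with $\est\le\alpha/2$. On any input it adds at most its level, which is at most $\alpha/4$. Stage 4 keeps $A\le\alpha R$. So this is a $\bbh$ procedure on all inputs. It is monotone below $r$, since its levels are the constants $1/r,0,0,\dots$ whenever $R_1<r$.

\paragraph{Its FDR.}
At time $t$ we have $A>\alpha R-1$. With $W=V-A$, this gives
\[
\fdp(t)\ge\alpha+\frac{W-1}{R(t)}.
\]
Stage 4 does not change $W$. On $G$, by \eqref{eq:T},
\[
W-1\ge\frac{(d-1)\mu}{80d}-qT-2\ge\frac\mu{100}.
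\]
Stage 4 makes at most $A(t)\le R(t)/2$ rejections, so $R(t)\le42r$ on $G$. Hence $\fdp(t)\ge\alpha+\Delta(r)/4200$ on $G$. Outside $G$, we have $W\ge-2-qT-\mu$ and $R(t)\ge M$. Therefore
\[
\fdr(t)\ge\alpha+\frac{\Delta(r)}{12600}-\frac{3+qT+\mu}M.
\]
Taking $M$ large completes the proof. \qed

\section{$\bbe$ Proofs}\label{app:exact}

We begin with the exponential inequality for BH.

\begin{lemma}\label{lem:exp}
In the setting of Lemma~\ref{lem:loo}, $\E[(1+\eta)^Ve^{-\eta qR^\eta}]\le1$.
\end{lemma}

\begin{proof}
The case $q=0$ is trivial, so let $q>0$ and $u_k=qk/n$. Condition on the non-null $p$-values, so that all coordinates are independent.

Let $\Pi_1,\dots,\Pi_n$ be independent Poisson processes of rate $\eta$, independent of the data. Then $\Pi(k)=\sum_i\Pi_i(u_k)$ has rate $\eta q$. Let $Y_i$ be the first point of $\Pi_i$, and put $P_i'=P_i\wedge Y_i$.

For $S\subseteq\{1,\dots,n\}$, define the event
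\[
\mathcal C_S=\big\{\#\{i\notin S:P_i'\le u_k\}<k-|S|\ \text{ for all }|S|<k\le n\big\}.
\]
It depends only on coordinates outside $S$. If $\mathcal C_S$ occurs and $P_i'\le u_{|S|}$ for all $i\in S$, then BH applied to $\mathbf P'$ rejects exactly $S$. These events are therefore disjoint for different $S$, and
\begin{equation}\label{eq:disjoint}
\sum_S\PP(\mathcal C_S)\prod_{i\in S}\PP(P_i'\le u_{|S|})\le1.
\end{equation}

For every $i$ and $u$, $\PP(P_i'\le u)\ge\PP(P_i\le u<Y_i)$. For a null $i$ we gain a factor $1+\eta$. Indeed, $f=\PP(P_i\le u)\le u$ gives $e^{\eta u}\ge1+\eta f$, so
\[
\PP(P_i'\le u)=1-(1-f)e^{-\eta u}\ge(1+\eta)fe^{-\eta u}=(1+\eta)\PP(P_i\le u<Y_i).
\]
Substituting in \eqref{eq:disjoint} yields
\begin{equation}\label{eq:tilt}
\sum_S(1+\eta)^{|S\cap\nulls|}\,\PP\big(\mathcal C_S,\ P_i\le u_{|S|}<Y_i\text{ for all }i\in S\big)\le1.
\end{equation}

Suppose now that BH applied to $\mathbf P$ rejects $S$, and that the event in \eqref{eq:K} occurs. Since $\Pi(|S|)=0$, we have $P_i\le u_{|S|}<Y_i$ for all $i\in S$. For $|S|<k\le n$,
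\[
\#\{i:P_i'\le u_k\}\le N(k)+\Pi(k)<k.
\]
All members of $S$ are counted on the left, so $\mathcal C_S$ occurs. The left side of \eqref{eq:tilt} is thus at least $\E[(1+\eta)^VK]$, and $K=e^{-\eta qR^\eta}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}

Let $L(t)=\eta\sum_{s\le t}\alpha_sR_s^\eta$. By Lemma~\ref{lem:exp}, applied given $\F^{t-1}$, the process $M_t=\exp\{\theta V(t)-L(t)\}$ is a nonnegative supermartingale with $M_0=1$. Ville's inequality gives (b).

Since $\log x\le x/e$, we have $\theta V(t)\le L(t)+M_t/e$. Therefore
\[
\fdp(t)=\fdp(t)w_r(R(t))+\frac{V(t)}{R(t)\vee r}
\le\fdp(t)w_r(R(t))+\frac{L(t)}{\theta(R(t)\vee r)}+\frac{M_t}{e\theta r}.
\]
Evaluate this at $\tau$ and take expectations, using $\E M_\tau\le1$. Bounding the first term by Lemma~\ref{lem:early}(a) gives (a). At a fixed time, bounding it by Lemma~\ref{lem:early}(b) gives (c). \qed

\subsection{Proof of Fact~\ref{fact:soft}}

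The case $\alpha_t=0$ is immediate, since $R_t^+-R_t\le B_t$. Otherwise drop the index $t$ and write $\lambda=\eta\alpha_t$.

The event in \eqref{eq:K} implies $\Pi(R^+)=0$, because $N(R^+)\ge R^+-1$. It is implied by $\Pi(n)=0$. Hence $R^+\le R^\eta\le n$.

It is also implied by $\{\Pi(R^+)=0,\ \Pi(n)\le1\}$, because $N(k)\le k-2$ for $k>R^+$. With $x=\lambda(n-R^+)$, this gives
\[
K\ge e^{-\lambda R^+}e^{-x}(1+x)\ge e^{-\lambda R^+-x^2/2}.
\]
So $R^\eta\le R^++\lambda n^2/2$.

For the last claim, assume $R<n$, as the case $R=n$ is clear. If $\Pi(R)=0$ and the event in \eqref{eq:K} fails, then $(\Pi(R+j)-\Pi(R))/j\ge1/B$ for some $j\ge1$. These averages form a reverse martingale with mean $\lambda$, independent of $\Pi(R)$. Doob's maximal inequality gives $K\ge e^{-\lambda R}(1-\lambda B)$. Conclude with $-\log(1-x)\le x/(1-x)$. \qed

\section{Proofs of Propositions~\ref{prop:cost} and~\ref{prop:fail}}\label{app:cost}

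\begin{proof}[Proof of Proposition~\ref{prop:cost}]
(a) We construct lowered batches $\mathbf P_s'\le\mathbf P_s$ recursively. Let $\alpha_s'$ be the level that the given procedure chooses after seeing $\mathbf P_1',\dots,\mathbf P_{s-1}'$. If $\alpha_s'=0$, or if no entry of $\mathbf P_s$ exceeds $\alpha_s'$, put $\mathbf P_s'=\mathbf P_s$. Otherwise keep the first entry that exceeds $\alpha_s'$, and lower all other such entries to $\alpha_s'$.

In the last case, $N_s(k)$ is unchanged for $k<n_s$, while $N_s(n_s)$ was below $n_s$ and becomes $n_s-1$. So in every case, BH at level $\alpha_s'$ makes the same number $R_s'$ of rejections on $\mathbf P_s$ and on $\mathbf P_s'$. Moreover, $\mathbf P_s'$ has $R_s^+=n_s$ whenever $\alpha_s'>0$.

The new rule tests $\mathbf P_s$ at level $\alpha_s'$, which depends only on earlier batches. The $\bbh$ constraint on the lowered input is the claimed inequality. Lowering one $p$-value leaves earlier batches unchanged and cannot reduce the count of its own batch. By monotonicity it cannot reduce the later total either. Lowering entries one at a time gives $R'(t)\ge R(t)$.

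(b) On this input, either $R_s'=0$, or $R_s'=k$ and $\alpha_s'\ge q$, or $R_s'=n$ and $\alpha_s'\ge1$. In each case $n\alpha_s'\ge2\alpha R_s'$. By (a),
\[
2\alpha R'(t)\le\sum_{s\le t}n\alpha_s'\le\alpha(n+R'(t)),
\]
so $R(t)\le R'(t)\le n$.

Now consider Algorithm~\ref{alg}. A batch tested at level $q$ has $R_s=k$, $R_s^+=k+1$ and $B_s=1$. By Fact~\ref{fact:soft}, $R_s^\eta\le k+2\le3k$. Suppose that all batches before time $t$ were tested at level $q$. Then $b_s\le2q/s$ for $s<t$, and $w_r(R(s))=0$ once $s\ge n/k$. Since $c_t\le1+1/\log2$,
\[
\est_\eta(t-1)+c_tq\le\frac{3q}{\log2}+\frac1n+2q\Big(1+\log\frac nk\Big)+q\Big(1+\frac1{\log2}\Big)\le\alpha.
\]
So $\alpha_t=q$, and the claim follows by induction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fail}]
Let $U$ be a uniform null $p$-value. All constants below are non-null $p$-values. The first three batches are
\[
(\alpha/2),\qquad(U,1),\qquad(\alpha/2,1).
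\]
The fourth consists of $m$ copies of $\alpha/32$. The fifth consists of $m^2$ copies of $m^{-4}$ and $m^3$ independent uniform nulls.

The first hypothesis is rejected, $\est(1)=\alpha/2$, and $\alpha_2=3\alpha/4$. Once $\est$ equals $\alpha$, all later levels are zero and almost surely nothing more is rejected. There are three cases.
\begin{itemize}
\item If $U\le3\alpha/8$, then $R_2=1$, $R_2^+=2$ and $\est(2)=3\alpha/4$. Hence $\alpha_3=\alpha/2$, $R_3=0$, $R_3^+=2$ and $\est(3)=\alpha$. The final FDP is $1/2$.
\item If $3\alpha/8<U\le3\alpha/4$, then $R_2=0$, $R_2^+=2$ and $\est(2)=\alpha$. The final FDP is zero.
\item If $U>3\alpha/4$, then $R_2=0$, $R_2^+=1$ and $\est(2)=7\alpha/8$. Hence $\alpha_3=3\alpha/16$, $R_3=0$, $R_3^+=1$ and $\est(3)=31\alpha/32$. All of batch 4 is rejected, and $\est(4)=\alpha/32+O(1/m)$. So $\alpha_5\to31\alpha/32$ as $m\to\infty$.
\end{itemize}
In the third case, $R_5\ge m^2$ for large $m$, while $R(4)=m+1$. BH at level $q\le1$, applied to $n$ independent $p$-values of which $n_0$ are uniform nulls, has FDR exactly $qn_0/n$ \cite{BY}. The conditional mean of $\fdp(5)$ therefore tends to $31\alpha/32$. Altogether,
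\[
\fdr(5)\to\frac{3\alpha}{16}+\Big(1-\frac{3\alpha}4\Big)\frac{31\alpha}{32}
=\alpha\Big(\frac{37}{32}-\frac{93\alpha}{128}\Big).\qedhere
\]
\end{proof}

\end{document}
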